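# Longest Sums, Extreme Points, and the Hirsch–Hoffman Decomposition

Claude

*Autonomous unpublished manuscript*

## 1. Preliminaries and Notation

This note gives a short proof of the theorem of Hirsch and Hoffman [6, Theorem 2.6] that a non-empty closed convex set in $\mathbb R^n$ is the vector sum of a linear space, a pointed cone, and the convex hull of the extreme points of a section. They used this decomposition to decide when a concave function that is bounded below attains its infimum. The proof given here rests on one observation. Write a non-zero vector of a closed pointed convex cone as a sum of vectors of the cone, with the total length of the terms as great as possible. By the triangle inequality, every term then lies on an extreme ray.

Section 2 proves the decomposition from first principles. The results on uniqueness and extreme varieties, which precede it in [6], follow as corollaries. Sections 3 and 4 recover the applications to concave functions and to the fixed charge problem.

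All spaces are real and finite dimensional, and $|x|$ is the Euclidean norm. A *convex cone* is a non-empty set $Q$ closed under addition and under multiplication by non-negative scalars. It is *pointed* if $Q\cap(-Q)=\{0\}$. A non-zero $v\in Q$ is an *extreme vector* if $v=y+z$, with $y,z\in Q$, forces $y$ and $z$ to be non-negative multiples of $v$. A point of a convex set is an *extreme point* if it is not the midpoint of two distinct points of the set.

Throughout, $K\subset\mathbb R^n$ is non-empty, closed and convex. It determines the convex cone

$$C_K=\{u:\ x+su\in K\ \text{ for all } x\in K,\ s\ge 0\}.$$

One may equally test this condition at a single point $p\in K$, as is done in [6], because $x+su$ is the limit of $(1-\frac1k)x+\frac1k(p+ksu)$ as $k\to\infty$. The linear space and the section determined by $K$ are

$$L=C_K\cap(-C_K),\qquad M=K\cap L^\perp .$$

Corollary 2.4 confirms that these are the $L$ and $M$ of [6]. We write $C_M$ for the cone determined by $M$, $E_M$ for the set of extreme points of $M$, and $H_M$ for the convex hull of $E_M$, with no closure taken.

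## 2. Decomposition of Convex Sets

For compact $K$ the decomposition is Minkowski's theorem. Klee [8] showed that a closed convex set containing no line is the convex hull of its extreme points and extreme rays. The proof in [6] and the textbook proofs [10, Section 18], [11, Section 1.4] use induction on the dimension. One moves along a line to the relative boundary, passes to a supporting hyperplane or a proper face, and carries the representation found there back to the whole set. Unbounded sets require a distinction of cases. Supporting hyperplanes can be avoided by using the smallest face containing a point (see [4] for a recent account of these faces), but the induction and the cases remain. They are also present in Kaibel's elementary treatment of polyhedral cones [7].

We shall obtain all the extreme points needed for a given point at once, from a single extremal choice. The argument uses no separation or support theorem, no relative interiors or faces, and no induction on the dimension. It is the same for bounded and unbounded sets.

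Two of its ideas are borrowed. The passage from a set to the cone over it is standard [10, Section 8]; it is used to deduce decomposition theorems for polyhedra in [3] and for max-plus convex sets in [2]. The use of strict convexity to force a representation onto extreme points comes from the proofs of Choquet's theorem by Hervé [5] and Bonsall [1]; see [9, Section 3]. The statements of the two lemmas below are classical. What is offered here is the proof of the second, an elementary version of the Hervé–Bonsall idea that I have not found in the literature, and the resulting proof of the theorem.

We begin with a familiar fact, including Carathéodory's argument so that nothing is left to citation.

**2.1. LEMMA.** *The convex hull of a compact set $S\subset\mathbb R^d$ is compact.*

*Proof:* Write a point of the hull as a convex combination $\sum_{i=1}^r\lambda_ix_i$ of points of $S$, with $r$ least. If $r>d+1$, there are numbers $a_i$, not all zero, with $\sum a_i=0$ and $\sum a_ix_i=0$. Replacing $\lambda_i$ by $\lambda_i-ta_i$, where $t=\min\{\lambda_i/a_i: a_i>0\}$, would remove a term. Hence $r\le d+1$, and the hull is a continuous image of the product of $S^{d+1}$ with the compact simplex of weights. ∎

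**2.2. LEMMA.** *Every non-zero vector $q$ of a closed pointed convex cone $Q\subset\mathbb R^d$ is a finite sum of extreme vectors of $Q$.*

*Proof:* Let $B$ be the convex hull of the unit vectors of $Q$. It is compact by Lemma 2.1. It omits $0$, since non-zero vectors of a pointed cone cannot have sum zero. As $q/|q|\in B$, there is therefore a largest $s>0$ with $q/s\in B$.

Now for any $s>0$, the relation $q/s\in B$ says exactly that

$$q=v_1+\dots+v_r,\qquad |v_1|+\dots+|v_r|=s \tag{1}$$

for some $r$ and some non-zero $v_i\in Q$: the unit vectors are $v_i/|v_i|$ and their weights are $|v_i|/s$. Take such a sum for the largest $s$. If a term $v_i$ were not extreme, we could replace it by two vectors $y,z\in Q$ of different directions with $y+z=v_i$. Since $|y|+|z|>|v_i|$, this would increase $s$. ∎

The theorem follows on applying Lemma 2.2 to the cone over $M$.

**2.3. THEOREM** (Hirsch and Hoffman). *For every non-empty closed convex set $K\subset\mathbb R^n$,*

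$$K=L+C_M+H_M .$$

*Proof:* Since $K+L=K$, orthogonal projection onto $L^\perp$ maps $K$ onto $M$, and $K=L+M$. It follows that $C_M\subset C_K\cap L^\perp$, so $C_M$ is pointed. Clearly $C_M+H_M\subset M$, and only the reverse inclusion remains.

Let $Q\subset\mathbb R^{n+1}$ be the closure of the convex cone $\{t(x,1): t\ge0,\ x\in M\}$. Every $(y,t)\in Q$ has $t\geq0$, and

$$y/t\in M\ \text{ if } t>0,\qquad\quad y\in C_M\ \text{ if } t=0. \tag{2}$$

The first assertion holds because $M$ is closed. The second follows by applying the first to $(x,1)+s(y,0)\in Q$, for $x\in M$ and $s\ge0$. If a vector and its negative both lie in $Q$, then $t=0$, so (2) shows that $Q$ is pointed.

Let $p\in M$. By Lemma 2.2 and (2) we can write

$$(p,1)=\sum_i t_i(e_i,1)+\sum_j(c_j,0), \tag{3}$$

where $t_i>0$, $e_i\in M$, $c_j\in C_M$, and each term is an extreme vector of $Q$. Each $e_i$ is an extreme point of $M$. Indeed, if $e_i=\frac12(x+x')$ with $x,x'\in M$, then $t_i(e_i,1)=\frac{t_i}2(x,1)+\frac{t_i}2(x',1)$, so $(x,1)$ is a multiple of $(e_i,1)$ and $x=e_i$. The last coordinate of (3) gives $\sum t_i=1$. Thus

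$$p=\sum_i t_ie_i+\sum_j c_j\in H_M+C_M. \qquad ∎$$

In particular $E_M$ is not empty, a fact that did not have to be proved beforehand. We can now read off Theorems 2.5 and 2.3 of [6].

**2.4. COROLLARY.** *The pair $(L,M)$ is the only pair $(L',M')$ such that $K=L'+M'$, $L'$ is a linear space, and $M'$ is a closed convex subset of $L'^\perp$ having an extreme point.*

*Proof:* We have seen that $(L,M)$ is such a pair. For any such pair, $L'\subset L$ and $M'=K\cap L'^\perp$. Let $e$ be an extreme point of $M'$. If $u\in L\cap L'^\perp$, then $e\pm u\in M'$, so $u=0$. Hence $L'=L$ and $M'=M$. ∎

A translate $V\subset K$ of a linear space is an *extreme variety* if it contains every open segment in $K$ that meets it.

**2.5. COROLLARY.** *The extreme varieties of $K$ are the sets $e+L$ with $e\in E_M$. In particular they exist, are translates of one another, and have the greatest dimension among linear varieties in $K$.*

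*Proof:* If $W$ is a linear space and $V=v+W\subset K$, then $W\subset L$, since membership in $C_K$ can be tested at $v$. If $V$ is extreme, it contains every line of $K$ through $v$, so $W=L$. Then $V=e+L$ with $V\cap M=\{e\}$, and $e$ must be extreme in $M$.

Conversely, let $e\in E_M$. An open segment in $K$ meeting $e+L$ projects orthogonally either onto an open segment in $M$ through $e$, which is impossible, or onto $e$ itself. It therefore lies in $e+L$. ∎

## 3. Minima of Concave Functions

The remaining results are the applications made in [6], and the deductions are essentially the ones given there.

**3.1. THEOREM.** *Let $\psi$ be a real concave function, bounded below, on a non-empty closed convex set $K\subset\mathbb R^n$. For each $p\in K$ there is an $e\in E_M$ with $\psi(e)\le\psi(p)$. Hence $\psi$ has the same infimum on $K$ and on $E_M$, and attains it on one set if and only if it does so on the other.*

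*Proof:* Let $\sigma$ be a lower bound for $\psi$. By Theorem 2.3, $p=h+u$, where $u\in L+C_M$ and $h$ is a convex combination of points $e_1,\dots,e_r\in E_M$. For $s\ge1$ we have $h+su\in K$, and so

$$\psi(p)\ \ge\ \Big(1-\frac1s\Big)\psi(h)+\frac1s\,\psi(h+su)\ \ge\ \Big(1-\frac1s\Big)\psi(h)+\frac\sigma s .$$

Letting $s\to\infty$ gives $\psi(p)\ge\psi(h)\ge\min_i\psi(e_i)$. ∎

**3.2. COROLLARY.** *Under the hypotheses of Theorem 3.1, $\psi$ attains its infimum on $E_M$ if $E_M$ is finite, in particular if $K$ is a polyhedron. The same holds if $H_M$ is compact and $\psi$ is lower semicontinuous on $H_M$.*

*Proof:* In the first case $\psi$ has a least value on $E_M$, and in the second it has a least value on $H_M\supset E_M$. Theorem 3.1 gives the conclusion in both. If $K$ is a polyhedron, so is $M$. Each extreme point of $M$ is then the unique solution of the constraints holding there with equality, so $E_M$ is finite. ∎

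## 4. Application to Fixed Charges

Let $X=\{x\in\mathbb R^n: Ax=b,\ x\ge0\}$, and let $J_1,\dots,J_m$ be subsets of $\{1,\dots,n\}$. Suppose that activity $j$ has unit cost $\alpha_j$, and that a charge $\beta_r$ is paid whenever some activity in $J_r$ is used. The total cost is

$$\psi(x)=\sum_{j=1}^n\alpha_jx_j+\sum_{r=1}^m\beta_r\,\delta\Big(\sum_{j\in J_r}x_j\Big),$$

where $\delta(0)=0$ and $\delta(t)=1$ for $t>0$. This covers both the ordinary and the generalized fixed charge problem of [6].

**4.1. THEOREM.** *If $X$ is non-empty, every $\beta_r\ge0$, and $\psi$ is bounded below on $X$, then $\psi$ attains its infimum at an extreme point of $X$.*

*Proof:* Since $\delta$ is concave on $[0,\infty)$, $\psi$ is concave on $X$. The polyhedron $X$ contains no line, so $L=\{0\}$ and $M=X$. Corollary 3.2 applies. ∎
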